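# SUFFICIENCY, JENSEN'S INEQUALITY AND THE BLOCKS OF A SUBLINEAR FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a lower semicontinuous sublinear function on $[0,\infty)^k$ which is finite on $(0,\infty)^k$. On each open face where $g$ is finite, we determine when Jensen's inequality for conditional expectations is an equality under all weightings of the coordinates. For $k$ mutually absolutely continuous probability measures and finite integrals, the weighted integrals of $g$ characterize sufficiency iff $g$ is not a sum of functions of disjoint groups of variables. The weights need not be dense. For $k\ge3$, one explicit discrete set of weights serves for all real valued $g$. For real analytic $g$, almost every choice of $2k-3$ weights serves, and this is in general false for $2k-4$. For real valued $g$ which do not split, we also prove a stability inequality of optimal quadratic order.

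*Key words and phrases:* Sufficiency, Jensen's inequality, sublinear function, Bayes risk, additive separability, stability.

## 1. Introduction

Consider $k\ge2$ probability measures $P_1,\dots,P_k$ on $(\Omega,\mathscr A)$ and a sub-$\sigma$-algebra $\mathscr S$. Let $\mu$ be their arithmetic mean, $p$ the vector of their $\mu$-densities, and $p'=E_\mu(p|\mathscr S)$. Products and quotients of vectors are taken coordinatewise. For a sublinear (positively homogeneous and convex) function $g$ and a weight $b\in(0,\infty)^k$, put

$$\Delta(b)=\int g(bp)\,d\mu-\int g(bp')\,d\mu\ \ge0,$$

provided the second integral is finite. If $g(x)=-\inf_a\sum_i x_iL(i,a)$ for a loss function $L$ and $b$ is a prior, then $\Delta(b)$ is the increase in minimal Bayes risk caused by observing only $\mathscr S$. We ask for which $g$, and for which sets $D$ of weights, the vanishing of $\Delta$ on $D$ forces $\mathscr S$ to be sufficient.

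Csiszár (1963) treated strictly convex $f$-divergences, and Morse and Sacksteder (1966) treated $g=\max$. Mussmann ((1988), Theorem 2.1) derived both results from a theorem on equality in the conditional Jensen inequality. That theorem covers the maximum with a dense set of weights, and functions which are never affine across certain hyperplanes. Bahadur (1955) gave structural conditions on a decision problem under which essential completeness of the $\mathscr S$-measurable rules is equivalent to sufficiency. Later accounts deal with binary models (Liese and Vajda (2006), Liese (2012)), with whole classes of decision problems (Torgersen (1991), de Heide (2026)), or with one loss and one prior (Sevetlidis (2026), Tabri (2026)). We know of no earlier necessary and sufficient condition on a single function $g$.

We attach to $g$ a partition of $\{1,\dots,k\}$ into blocks. Theorem 2.1 shows that, on each open face where $g$ is finite, equality for all weights is equivalent to proportionality within each block. This identifies all functions for which the proportionality in Mussmann's theorem holds, and gives the exact substitute for the others. The theorem also replaces the dense set of weights by a fixed discrete set if $k\ge3$ and $g$ is real valued, and by $2k-3$ generic weights if $g$ is analytic. Theorem 2.2 is a quantitative version for real valued $g$ with one block. We begin with the convex analysis.

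Put $C=[0,\infty)^k$, $O=(0,\infty)^k$ and $|x|=\sum|x_i|$, and let $e_1,\dots,e_k$ be the unit vectors. **Throughout, $g:C\to(-\infty,\infty]$ is sublinear, lower semicontinuous and finite on $O$, and $g(0)=0$.** Such a function is a countable supremum of linear functions. For $y\in O$ and $x\in C$, subadditivity and lower semicontinuity give

$$g(x)=\lim_{t\downarrow0}g(x+ty).\tag{1.1}$$

For the same $x,y$ define

$$G(y,x)=g(y)+g(x)-g(x+y)\in[0,\infty].$$

By subadditivity, $G(y,tx)$ is nondecreasing in $t\ge0$. A convex function which meets a chord at its midpoint coincides with that chord. Hence $G(y,x)=0$ iff $g$ is finite and linear on the cone generated by $x$ and $y$.

Call two indices $i\ne j$ *joined* if

$$g(z+se_i+te_j)-g(z+se_i)-g(z+te_j)+g(z)\ne0\tag{1.2}$$

for some $z\in O$ and $s,t>0$. The *blocks* of $g$ are the connected components of the resulting graph. We call $g$ *connected* if it has only one block.

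We shall use a smoothed version of $g$. For a smooth probability density $\varphi$ with compact support in $O$, let

$$h(z)=\int g(az)\varphi(a)\,da=\frac1{z_1\cdots z_k}\int g(v)\varphi(v/z)\,dv,\qquad z\in O.$$

This function is smooth and sublinear. Its analogue of $G$ is $H(y,x)=\int G(ay,ax)\varphi(a)\,da$. Subscripts on $h$ denote partial derivatives. As the support of $\varphi$ shrinks to $(1,\dots,1)$, $h$ tends to $g$ on $O$. We may therefore fix $\varphi$ so that $h_{ij}\not\equiv0$ for every joined pair.

For $w\in R^k$ put

$$q_w(z)=\sum_{i,j}w_iw_jz_iz_jh_{ij}(z),\qquad r_i(z)=\sum_l w_lz_lh_{il}(z).$$

The Cauchy–Schwarz inequality for the Hessian and a differentiation give

$$r_i^2\le h_{ii}\,q_w,\qquad \partial_jr_i-\partial_ir_j=(w_j-w_i)h_{ij}.\tag{1.3}$$

Consequently,

$$q_w\equiv0\ \text{ implies that } w \text{ is constant on each block.}\tag{1.4}$$

**LEMMA 1.1.** (a) *There are continuous positively homogeneous functions $\alpha_B$ on $(0,\infty)^B$, one for each block $B$, such that*

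$$g(cy)=\sum_B c_B\,\alpha_B(y_B)$$

*whenever $y\in O$ and $c\in C$ has a constant value $c_B$ on each block. Here $y_B=(y_i)_{i\in B}$.*

(b) *Let $c\in O$. Then $G(z,cz)=0$ for all $z\in O$ iff $c$ is constant on each block.*

PROOF. (a) An increment of $g$ in a coordinate belonging to $B$ does not depend on the coordinates outside $B$. Changing one coordinate at a time, we obtain $g(z)=\sum_B\alpha_B(z_B)$ on $O$ with continuous $\alpha_B$.

The differences $\kappa_B(t)=\alpha_B(tz_B)-t\alpha_B(z_B)$ add up to zero, so none of them depends on $z$. They satisfy

$$\kappa_B(st)=\kappa_B(s)+s\kappa_B(t)=\kappa_B(t)+t\kappa_B(s).$$

Thus $\kappa_B(t)=(1-t)\beta_B$ with constants $\beta_B$ of sum zero. Replacing $\alpha_B$ by $\alpha_B-\beta_B$ makes it positively homogeneous. This proves the formula for $c\in O$, and (1.1) extends it to $c\in C$.

(b) The "if" part follows from (a). If $G(z,cz)$ vanishes identically, so does $H(z,cz)$. Then $h(z+tcz)$ is affine in $t\geq 0$, so $q_c\equiv0$, and (1.4) applies. ∎

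In particular, $g$ is connected iff its restriction to $O$ is not a sum of two functions of disjoint nonempty groups of variables.

We call $D\subset O$ *determining for $g$* if the following holds: whenever $y,c\in O$ and $G(by,bcy)=0$ for all $b\in D$, the vector $c$ is constant on each block. By Lemma 1.1(b) and continuity, $D$ is determining if the rays through its points are dense in $O$.

Much smaller sets will do. Let $\rho(z)=\max_i z_i/\min_i z_i$ and

$$D_0=\{b\in\{1,2,\dots\}^k:\ \rho(b)\ge\log\min_i b_i\}.$$

Any bound on $\rho(b)$ leaves only finitely many $b\in D_0$. The priors $b/|b|$, $b\in D_0$, therefore have no accumulation point in the open simplex.

**LEMMA 1.2.** *If $k\ge3$, then $D_0$ is determining for every real valued $g$.*

PROOF. Replacing $g$ by $g(y\,\cdot)$ does not change the blocks. So assume $G(b,cb)=0$ for all $b\in D_0$. We show that $h_{ij}$ decays rapidly at the boundary when $c_i\ne c_j$, and then use convexity to pass to the interior.

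Let $Z=\{z\in O:\min_i z_i=1\}$. Consider functions on $O$ which are positively homogeneous of some degree. Call such a function *small* if, for every $N$, its modulus on $Z$ is at most a constant times $\rho^{-N}$. Call it *moderate* if it is smooth and it and each of its derivatives are bounded in modulus on $Z$ by some polynomial in $\rho$. By homogeneity, bounds of both kinds extend to every set $\{1\le\min_i z_i\le M\}$.

The first derivatives of a small moderate function $F$ are small. This follows from

$$|\partial_iF(z)|\le\eta^{-1}\big(|F(z+\eta e_i)|+|F(z)|\big)+\eta\sup_{0\le t\le\eta}|\partial_i^2F(z+te_i)|$$

with $\eta=\rho(z)^{-N}$ and $N$ arbitrarily large.

Since $g$ has a linear minorant and $g(z)\le\sum z_ig(e_i)$, we have $|g(z)|\le M|z|$ for some $M$. For each multi-index $\gamma$,

$$\partial^\gamma h(z)=z^{-\gamma}\int g(az)\varphi_\gamma(a)\,da$$

with a smooth $\varphi_\gamma$ of compact support in $O$. Hence $h$ is moderate.

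Let $z\in Z$, $n=\lfloor e^{\rho(z)}\rfloor\geq2$ and $b_i=\lceil nz_i\rceil$. Then $\min_i b_i=n$ and $\rho(b)\ge\rho(z)\ge\log n$. So $b\in D_0$, and $b/n$ is within $1/n$ of $z$ in the maximum norm. The convex functions $g$, $g(c\,\cdot)$ and $g((1+c)\,\cdot)$ are bounded by a constant times $\rho(z)$ on the ball of radius $3/4$ about $z$. They therefore have Lipschitz constants of that order on the ball of radius $1/2$. It follows that

$$G(z,cz)\le\text{const}\cdot\rho(z)e^{-\rho(z)}.$$

Thus $G(z,cz)$ is small. So is $H(z,cz)$, because $\varphi$ has compact support in $O$.

The function $\psi(t)=H(z,tcz)$ lies between $0$ and $H(z,cz)$ on $[0,1]$, and $\psi''(0)=-q_c(z)$. A second difference with step $\eta\le1/2$ yields

$$q_c(z)\le4\eta^{-2}H(z,cz)+2\eta\sup_{[0,1]}|\psi'''|.$$

The supremum is polynomially bounded on $Z$. Taking $\eta=\rho(z)^{-N}/2$, we see that $q_c$ is small. By (1.3) with $w=c$, the moderate functions $r_i$ are small, and hence $h_{ij}$ is small whenever $c_i\ne c_j$.

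Suppose $c$ is not constant, and take any level set of $c$ together with its complement. Since $k\ge3$, we can name these sets $A$ and $A'$ so that $A'$ has at least two elements. Choose $v\in R^{A'}$ orthogonal to $(1,\dots,1)$ and of the same Euclidean length. Fix $z\in O$. For $s>0$ and $0\le\vartheta\le\pi$ put

$$z_i(\vartheta)=z_i\quad(i\in A),\qquad z_j(\vartheta)=z_j\exp\{s(\cos\vartheta+v_j\sin\vartheta)\}\quad(j\in A').$$

For each $\vartheta$, at least one of the numbers $\cos\vartheta+v_j\sin\vartheta$ has modulus at least $1$. Therefore $\rho(z(\vartheta))\ge e^s/\rho(z)$. For $i\in A$ and $j\in A'$, the function $z_jh_{ij}$ is small and homogeneous of degree $0$. Integrating along the path, we obtain

$$|h_i(z(\pi))-h_i(z(0))|\le\text{const}\cdot se^{-s},\qquad i\in A,$$

with a constant independent of $s$.

Since $h_i$ is homogeneous of degree $0$, the convex function $\chi(t)=h(tz_A,z_{A'})$ satisfies $\chi'(e^s)-\chi'(e^{-s})\to0$ as $s\to\infty$. So $\chi$ is affine, and $q_{1_A}(z)=\chi''(1)=0$. As $z$ was arbitrary, (1.4) shows that $A$ and $A'$ are unions of blocks. Hence every level set of $c$ is a union of blocks. ∎

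The dimension count in the next proof follows the method used by Sontag (2002) for the identification of analytic systems.

**LEMMA 1.3.** *If $g$ is real analytic on $O$ and $m\ge2k-3$, then $\{b^1,\dots,b^m\}$ is determining for $g$ for Lebesgue almost all $(b^1,\dots,b^m)\in O^m$.*

PROOF. The two-dimensional subspaces $V$ of $R^k$ which meet $O$ form an analytic manifold of dimension $2k-4$. Cover it by countably many charts $U$, on each of which there is an analytic choice of a basis $x(V),y(V)\in O$. On $U\times O$ consider the analytic function $F(V,b)=G(by(V),bx(V))$.

For any basis $x,y\in O$ of $V$, the identity theorem shows that $G(by,bx)=0$ iff $g$ is linear on $b(V\cap O)$. So the zeros of $F$ do not depend on the choice of basis.

Suppose $y,c$ show that $\{b^1,\dots,b^m\}$ is not determining. Let $V$ be the plane spanned by $y$ and $cy$, and take a chart containing it. Then $F(V,b^l)=0$ for all $l$, while $F(V,\cdot)\not\equiv0$ by Lemma 1.1(b). Each of these zeros has finite order. Hence there are multi-indices $\gamma_l$ and indices $i_l$ such that, with derivatives taken in $b$,

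$$\partial^{\gamma_l}F(V,b^l)=0,\qquad\partial_{i_l}\partial^{\gamma_l}F(V,b^l)\ne0,\qquad l=1,\dots,m.$$

For fixed $U$, $\gamma_l$ and $i_l$, these conditions define a submanifold of $U\times O^m$ of codimension $m$, because the Jacobian in the variables $b^l_{i_l}$ is diagonal and nonsingular. Its dimension is $2k-4+mk-m<mk$, so its projection to $O^m$ is a null set. Only countably many such submanifolds occur. ∎

For $\emptyset\ne J\subset\{1,\dots,k\}$, let $g_J$ be the function on $[0,\infty)^J$ obtained by setting the other coordinates equal to zero. If $g_J$ is finite on $(0,\infty)^J$, the preceding definitions and lemmas apply to it. We write $D_J$ for the projection of $D$ to $(0,\infty)^J$.

*Examples 1.* (a) For $g=\max$, every $g_J$ is connected.

(b) Let $g(x)=|\langle a,x\rangle|$, where all $a_i\ne0$ and both signs occur. Taking $\langle a,z\rangle=0$ in (1.2), we see that indices of opposite sign are joined. So $g$ is connected.

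(c) Let $g(x)$ be the sum of the $n$ largest coordinates, $2\le n<k$. This corresponds to naming a list of $n$ hypotheses which should contain the true one. Near a suitable point, $g$ equals $\max\{x_i,x_j\}$ plus a linear function. So $g$ is connected, although it is linear on every two-dimensional face of $C$.

(d) Let $\theta_1<\dots<\theta_k$ and $g(x)=\langle\theta,x\rangle^2/|x|$. Up to a linear term, this corresponds to estimation with squared error. Here $\partial_i\partial_jg=2(\theta_i-t)(\theta_j-t)/|x|$ with $t=\langle\theta,x\rangle/|x|$. Every $g_J$ is connected, and analytic on its open face.

(e) The function $|x_1-x_2|+|x_3-x_4|$ has the blocks $\{1,2\}$ and $\{3,4\}$.

## 2. Equality in Jensen's inequality and sufficiency

Let $P$ be a probability measure on $\mathscr A$, let $X$ be an integrable random vector with values in $C$, and put $Y=E(X|\mathscr S)$. Each $g(bX)$ has an integrable minorant, so its conditional expectation exists in $(-\infty,\infty]$ and Jensen's inequality holds. Let $\Omega_J\in\mathscr S$ be the event that $\{i:Y_i>0\}=J$. On $\Omega_J$ we have $X_i=0$ a.e. for $i\notin J$.

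**LEMMA 2.1.** *For $b\in O$, almost everywhere on $\{Y\in O\}$,*

$$E(G(bY,bX)|\mathscr S)\le E(g(bX)|\mathscr S)-g(bY).$$

PROOF. Take conditional expectations in $G(bY,bX)+g(bX+bY)=g(bX)+g(bY)$. By Jensen's inequality, $E(g(bX+bY)|\mathscr S)\ge2g(bY)$, and $g(bY)$ is finite. ∎

**THEOREM 2.1.** *Let $J\neq\emptyset$, let $g_J$ be finite on $(0,\infty)^J$, and let $D\subset O$ be such that $D_J$ is determining for $g_J$. The last condition holds in each of the following cases.*

(i) *The rays through the points of $D$ are dense in $O$.*

(ii) *$k\ge3$, $g$ is real valued, and $D=D_0$.*

(iii) *$g_J$ is real analytic on $(0,\infty)^J$, and $D=\{b^1,\dots,b^{2k-3}\}$, where the tuple lies outside a Lebesgue null set depending only on $g$.*

*Then the following assertions are equivalent.*

(a) *$E(g(bX)|\mathscr S)=g(bY)$ a.e. on $\Omega_J$, for each $b\in D$.*

(b) *The same holds for each $b\in O$.*

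(c) *$X_i/Y_i=X_j/Y_j$ a.e. on $\Omega_J$ whenever $i$ and $j$ lie in the same block of $g_J$.*

*In particular, if $g_J$ is connected, then* (a) *holds iff $X$ is a scalar multiple of $Y$ a.e. on $\Omega_J$. If $g_J$ is not connected, then even* (b) *does not in general imply this proportionality.*

PROOF. If $J$ has one element, every set is determining. Otherwise, case (i) follows from Lemma 1.1(b), and case (iii) from Lemma 1.3 and Fubini's theorem. In case (ii), use Lemma 1.2 if $J=\{1,\dots,k\}$. For a proper subset $J$, the projection of $D_0$ contains all positive integer vectors, since the remaining coordinates may be taken arbitrarily large. Its rays are then dense.

To prove the equivalence, condition on $\Omega_J$ and delete the coordinates outside $J$. We may thus assume $J=\{1,\dots,k\}$ and $Y\in O$ a.e. Clearly (b) implies (a).

(a) implies (c): Take a countable dense subset $D'$ of $D$. It is determining, since $G$ is continuous on $O\times O$. By Lemma 2.1, outside one null set we have $G(bY,bX)=0$ for all $b\in D'$. There $g$ is linear on the cone generated by $bX$ and $bY$, so $G(bY,b(X+Y))=0$ as well. Therefore $c=1+X/Y\in O$ is constant on each block.

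(c) implies (b): Let $c_B\geq0$ be the common value of $X_i/Y_i$ on the block $B$. Then $E(c_B|\mathscr S)=1$. By Lemma 1.1(a),

$$E(g(bX)|\mathscr S)=\sum_BE(c_B|\mathscr S)\,\alpha_B((bY)_B)=g(bY).$$

The first equality is justified by restricting to sets in $\mathscr S$ on which all $\alpha_B((bY)_B)$ are bounded.

Finally, let $B$ be one of several blocks of $g_J$. Let $\mathscr S$ be trivial and let $X=1_J\pm\frac12 1_B$ with equal probabilities. Then (c) holds, but $X$ is not a multiple of $Y=1_J$. ∎

For $X\ne0$, the three conclusions of Theorem 2.1 in Mussmann (1988) follow from proportionality on those $\Omega_J$ with $k\in J$. His first alternative is Example 1(a) in case (i). Under his second alternative, his Lemmas 1.3 and 2.2 show that $g_J$ is finite on its open face and connected, and that the weights are determining, whenever $J\supsetneq\{k\}$. The case $J=\{k\}$ is trivial. Example 1(c) falls under neither alternative.

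The hypothesis on $D_J$ is also necessary. If $y,c$ violate it, take $\mathscr S$ trivial and let $X$ equal $y$ or $cy$, extended by zeros, with equal probabilities. Then (a) holds and (c) fails. Next we show that the bound $k\ge3$ in (ii) and the number $2k-3$ in (iii) cannot be lowered.

**PROPOSITION 2.1.** (a) *If $k=2$ and $g=\max$, then $D$ is determining only if its rays are dense in $O$.*

(b) *If $k\ge3$ and $g$ is as in Example* 1(d), *there is a nonempty open subset of $O^{2k-4}$ none of whose elements is determining.*

PROOF. (a) Suppose an open interval in $(0,\infty)$ contains no ratio $b_1/b_2$ with $b\in D$. Choose $x,y\in O$ such that $x_2/x_1$ and $y_2/y_1$ are distinct points of this interval. For each $b\in D$, the same coordinate is maximal in $bx$ and in $by$. Hence $G(by,bx)=0$.

(b) Put

$$F(x,y,b)=\langle b\theta,x\rangle\langle b,y\rangle-\langle b\theta,y\rangle\langle b,x\rangle.$$

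Suppose $x\in O$ and $y\in R^k$ span a plane $V$, and $F(x,y,b)=0$. With $t=\langle b\theta,x\rangle/\langle b,x\rangle$, the vector $b(\theta-t)$ is orthogonal to $V$. So $g(bz)=t^2\langle b,z\rangle$ is linear in $z\in V\cap O$. Since $g$ is connected, a set of weights is not determining if $F(x,y,\cdot)$ vanishes on it for one such pair $x,y$.

Take $x=(1,\dots,1)$ and $y=e_2-e_3$, and let $W$ be the orthogonal complement of their span. It has dimension $k-2$ and contains $n^0=(1-k,1,\dots,1)$. For $n\in W$ near $n^0$ and $\theta_1<t<\theta_2$, the vector $b=n/(\theta-t)$ lies in $O$. For $u,v\in W$,

$$F(x+u,y+v,b)=\langle n,u\rangle\langle b,y+v\rangle-\langle n,v\rangle\langle b,x+u\rangle.$$

At $(u,v)=0$ this function vanishes and has gradient $(\langle b,y\rangle n,-\langle b,x\rangle n)$.

For fixed $n$, the ratio $\langle b,y\rangle/\langle b,x\rangle$ is not constant in $t$. Indeed, a constant value $\gamma$ would give $\sum_in_i(y_i-\gamma)/(\theta_i-t)\equiv0$. Since the $\theta_i$ are distinct and the $n_i$ are nonzero, all $y_i$ would equal $\gamma$.

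The span of the gradients thus contains $(n,0)$ and $(0,n)$ for all $n\in W$ near $n^0$, and so equals $W\times W$. Choose $b^1,\dots,b^{2k-4}$ whose gradients form a basis. By the implicit function theorem, for every nearby tuple the $2k-4$ equations $F(x+u,y+v,b^l)=0$ have a solution $(u,v)$ near $0$. Then $x+u\in O$ and $y+v$ form a pair of the required kind. ∎

Part (b) concerns generic weights. It does not exclude that fewer, specially chosen weights suffice.

For the quantitative result, let $\lambda(dz)=dz/(z_1\cdots z_k)$. This measure on $O$ is invariant under multiplication.

**LEMMA 2.2.** *Let $g$ be real valued and connected. There are a compact set $T\subset(0,1]^k$ and $\gamma>0$ such that*

$$\int_TG(z,cz)\,\lambda(dz)\ge\gamma(1-\min_i c_i)^2$$

*for all $c\in C$ with $\max_i c_i=1$.*

PROOF. The quadratic forms $w\mapsto q_w(z)$ are positive semidefinite. By (1.4), their common kernel contains only constant vectors. Finitely many points $z$ already give this common kernel. Let $T_0\subset O$ be a compact box containing them in its interior. Then, for some $\gamma_0>0$ and all $w$,

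$$\int_{T_0}q_w\,d\lambda\ge\gamma_0(\max_i w_i-\min_i w_i)^2.$$

First let $c\in O$. The function $\psi(t)=H(z,tcz)$ satisfies $\psi(0)=0$ and $\psi'\ge0$. Hence

$$H(z,cz)=\psi'(1)-\int_0^1t\psi''(t)\,dt\ge\int_0^1t\,q_{w(t)}((1+tc)z)\,dt,$$

where $w(t)=c/(1+tc)$. The largest and smallest coordinates of $w(t)$ differ by at least $(1-\min_i c_i)/4$. The set $T_1=[\frac12,1]^k\,T_0$ satisfies $(1+tc)T_1\supset T_0$. By invariance of $\lambda$,

$$\int_{T_1}H(z,cz)\,\lambda(dz)\ge\frac{\gamma_0}{32}(1-\min_i c_i)^2.$$

With $T=(\operatorname{supp}\varphi)\,T_1$, the left side is at most $\int_TG(z,cz)\,\lambda(dz)$.

For general $c$, apply this to $(c+t)/(1+t)$ and let $t\downarrow0$, using (1.1) and bounded convergence. Finally, multiplication by a small scalar moves $T$ into $(0,1]^k$ and changes only the constant. ∎

The next proof averages over priors, as in the integral representations of binary $f$-divergences (see Liese and Vajda (2006) and Liese (2012)).

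**THEOREM 2.2.** *Let $g$ be real valued and connected, let $|X|=1$ a.e., and put*

$$\varepsilon=\sup\{Eg(bX)-Eg(bY):b\in O,\ |b|=1\}.$$

(a) *For every $\beta>1$ there is a constant $K$, depending only on $g$ and $\beta$, such that*

$$E\big((\min_iY_i)^\beta\,|X-Y|^2\big)\le K\varepsilon.$$

(b) *For no such $g$ and $\beta$ can the exponent $2$ be replaced by a smaller positive number.*

(c) *For $k\ge3$ and $g(x)=|x_1+\dots+x_{k-1}-x_k|$, assertion* (a) *fails with $\beta=1$.*

PROOF. (a) Let $x\in C$ and $y\in O$ with $|x|=|y|=1$. Put $\tau=\min_i y_i$, $\xi=\max_i x_i/y_i\ge1$ and $c=x/(\xi y)$. Then $G(by,bx)\ge G(by,bcy)$, and

$$|x-y|=2\sum_i(y_i-x_i)^+\le2(1-\min_i c_i).$$

The measure $\nu(db)=(b_1\cdots b_k)^{(\beta-1)/k}\lambda(db)$ on $(0,1]^k$ is finite. For $z\in T$, the vector $b=\tau z/y$ lies in $(0,1]^k$ and satisfies $b_i\ge\tau z_i$. This substitution and Lemma 2.2 give

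$$\int G(by,bx)\,\nu(db)\ge\gamma_1\tau^\beta\int_TG(z,cz)\,\lambda(dz)\ge\gamma_2\tau^\beta|x-y|^2,$$

where $\gamma_1,\gamma_2>0$ depend only on $g$ and $\beta$.

Use Lemma 2.1 on $\{Y\in O\}$ and Jensen's inequality on its complement. For $b\in(0,1]^k$ they yield $E(G(bY,bX);\,Y\in O)\le k\varepsilon$. Integration with respect to $\nu$ proves (a).

(b) Let $Y$ have a smooth density $f$ on the hyperplane $\sum y_i=1$, with compact support in the open simplex. Let $\mathscr S$ be generated by $Y$, and let $\sigma$ be an independent symmetric random sign. For small $\delta>0$ put $X=Y+\delta\sigma v$, where $v=e_1-e_2$. Then

$$Eg(bX)-Eg(bY)=\frac12\int g(by)\{f(y+\delta v)+f(y-\delta v)-2f(y)\}\,dy.$$

Since $|g(by)|$ is uniformly bounded, $\varepsilon\le\text{const}\cdot\delta^2$. But $|X-Y|=2\delta$, and the law of $Y$ does not depend on $\delta$.

(c) Put $s_N=\sum_{n=1}^N10^n$, and let $t$ take the value $10^{-n}$ with probability $10^n/s_N$, $1\le n\le N$. Let $\mathscr S$ be generated by $t$, and let $\sigma$ be an independent symmetric random sign. Set

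$$Y=\Big(\frac{1-t}{k-1},\dots,\frac{1-t}{k-1},t\Big),\qquad X=Y+\frac{\sigma(1-t)}{2(k-1)}(e_1-e_2).$$

Since $\min_i Y_i\ge t/k$ and $|X-Y|\ge1/(2k)$, the expectation in (a) with $\beta=1$ is at least $N/(4k^3s_N)$.

Fix a prior $b$ and put $u=\sum_{i<k}b_iY_i$. Replacing $Y$ by $X$ changes $u$ by at most $u/2$. So the conditional Jensen gap vanishes unless $u/2<b_kt<3u/2$, and in that case it is at most $u/2<t$. These inequalities confine $t/(1-t)$ to an interval whose endpoints have ratio $3$, so they hold for at most one $n$. Thus $\varepsilon\le1/s_N$. Now let $N\to\infty$. ∎

We return to the measures $P_1,\dots,P_k$ and take $P=\mu$, $X=p/k$ and $Y=p'/k$. By the factorization theorem of Halmos and Savage (1949), $\mathscr S$ is sufficient iff $p=p'$ a.e. For a mutually absolutely continuous family, it is sufficient iff all likelihood ratios have $\mathscr S$-measurable versions.

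**COROLLARY 2.1.** *Let $P_1,\dots,P_k$ be mutually absolutely continuous. Let $D$ be determining for $g$, and suppose $\int g(bp')\,d\mu<\infty$ for $b\in D$. Then $\Delta=0$ on $D$ iff $\mathscr S$ is sufficient for $\{P_i:i\in B\}$ for every block $B$. Thus the condition $\Delta=0$ on $D$ characterizes sufficiency in all such models iff $g$ is connected.*

PROOF. The vanishing of $\Delta$ on $D$ is assertion (a) of Theorem 2.1 with $J=\{1,\dots,k\}$. Assertion (c) says that $p_i/p_j=p_i'/p_j'$ within blocks. This identity holds iff $p_i/p_j$ has an $\mathscr S$-measurable version.

If there are several blocks, take two distinct, mutually absolutely continuous measures on a finite set. Assign one to the indices of one block and the other to all remaining indices. The trivial $\sigma$-algebra is then sufficient for each block, but not for the whole family. ∎

For instance, in such models the optimal success probabilities of list guessing (Example 1(c)) on $D_0$ characterize sufficiency. So do the minimal Bayes risks for squared error (Example 1(d)) at $2k-3$ generic priors.

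Proposition 2.1 carries over to this setting. Given nonproportional $x,y\in O$, scale them so that all $x_i+y_i<1$. Let $P_i=(x_i,y_i,1-x_i-y_i)$ on three points, and let $\mathscr S$ merge the first two. Then $\mathscr S$ is not sufficient, and $\Delta(b)=G(by,bx)$.

**COROLLARY 2.2.** *Let $g$ be real valued. The condition $\Delta=0$ on $O$ characterizes sufficiency for arbitrary $P_1,\dots,P_k$ iff*

$$g(e_i+e_j)<g(e_i)+g(e_j)\qquad\text{for all }i\ne j.$$

*In that case $O$ may be replaced by any $D$ which, for each $J$, satisfies one of* (i)–(iii) *in Theorem* 2.1.

PROOF. Assume the strict inequalities. For distinct $i,j\in J$, apply (1.2) to $g_J$ with $s=t=1$ and $z=\eta1_J$, and let $\eta\downarrow0$. By (1.1), the indices $i$ and $j$ are joined. So every $g_J$ is connected. If $\Delta=0$ on $D$, Theorem 2.1 shows that $p$ is a multiple of $p'$ a.e. Since $|p|=|p'|=k$, we get $p=p'$. Conversely, $p=p'$ gives $\Delta=0$.

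If equality holds for some pair $i,j$, then $g_{\{i,j\}}$ is linear. Let $P_l$ be the unit mass at $l$ on $\{1,\dots,k\}$, and let $\mathscr S$ merge only $i$ and $j$. Then $\Delta\equiv0$, but $\mathscr S$ is not sufficient. ∎

For $g=\max$ and dense $D$, this is the criterion of Morse and Sacksteder (1966) in the form of Mussmann ((1988), Corollary 2.4). For dense $D$, the "if" part can also be reduced to the case $k=2$ by pairwise sufficiency, and it is close in spirit to Bahadur (1955). Example 1(c) shows that Corollary 2.1 cannot be obtained by restricting $g$ to pairs.

Now let $\Theta$ be an arbitrary parameter set and let $L(\theta,a)\in[0,\infty)$ be a loss function. Join two parameters if they are joined for

$$g_F(x)=-\inf_a\sum_{\theta\in F}x_\theta L(\theta,a)$$

for some finite $F\subset\Theta$ containing both. Call the connected components the *blocks of $L$*. Minimal Bayes risks are taken as infima over measurable rules with finitely many values.

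**COROLLARY 2.3.** *Let $\{P_\theta:\theta\in\Theta\}$ be mutually absolutely continuous. Restriction to $\mathscr S$-measurable rules preserves the minimal Bayes risk for every finitely supported prior iff $\mathscr S$ is sufficient for $\{P_\theta:\theta\in B\}$ for every block $B$ of $L$.*

PROOF. Let the prior $b$ have finite support $F$, and form $\mu,p,p'$ from the measures indexed by $F$. No rule has Bayes risk below $-\int g_F(bp)\,d\mu$. Choose a sequence of actions whose loss vectors on $F$ are dense among all such vectors. By dominated convergence, the rule selecting the best of the first $n$ actions approaches this bound. The same argument with $p'$ applies to $\mathscr S$-measurable rules.

By Corollary 2.1, all these risks are therefore preserved iff $\mathscr S$ is sufficient for each block of each $g_F$. In that case, the likelihood ratio of any joined pair has an $\mathscr S$-measurable version. Multiplication along finite paths gives the same for any pair in a block of $L$, which proves sufficiency for that block. Conversely, each block of $g_F$ lies in a block of $L$. ∎

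Thus, for mutually absolutely continuous families, having a single block is the exact condition on a loss function for the Bayes risk form of the characterization studied by Bahadur (1955).

**COROLLARY 2.4.** *Let $g$ be real valued and connected, and let $\beta>1$. Suppose $I=\int(\min_i p_i')^{-\beta}d\mu<\infty$. Then $\mathscr S$ is sufficient for the probability measures $Q_i=p_i'\mu$, and in total variation norm*

$$\sum_{i=1}^k\|P_i-Q_i\|\le K'\Big(I\sup_{b\in O,\ |b|=1}\Delta(b)\Big)^{1/2},$$

*where $K'$ depends only on $g$ and $\beta$.*

PROOF. The densities $p_i'$ are $\mathscr S$-measurable, which gives sufficiency. The left side equals $\int|p-p'|\,d\mu$. By the Cauchy–Schwarz inequality, its square is at most $I\int(\min_i p_i')^\beta|p-p'|^2d\mu$. Apply Theorem 2.2(a). ∎
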